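# Analysis of Block OMP using Block RIP: Sharp Thresholds for Generic Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Block orthogonal matching pursuit (Block OMP) recovers every block $K$-sparse signal in $K$ steps if the block restricted isometry property (Block RIP) of order $K+1$ holds with constant $\delta<1/\sqrt{K+1}$. This bound is optimal in the worst case for every block length $d$. We show that the threshold is larger, and grows with $d$, when the nonzero blocks have arbitrary positions and norms but random directions. It is of order $\min\{1,\sqrt{d/K}\}$, whatever the size of the dictionary. For $d=o(K)$ it is asymptotic to $\chi_d\sqrt{2\pi/K}$, where $\chi_d\approx\sqrt d$ is the mean length of a standard Gaussian vector in $\mathbb R^d$. For very long blocks it tends to $1/2$. We also show that a slight randomization of the selection step removes the factor $\sqrt K$. For signals of length $N$, a constant of order $1/\ln^3N$ then suffices for every $d\ge3$, and any fixed $\delta<1/2$ suffices once $d$ is of order $\ln^4N$. The value $1/2$ cannot be increased.

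## I. Introduction

Let $\mathbf y=\mathbf D\mathbf x$, where $\mathbf D$ is an $L\times N$ matrix and $\mathbf x$ consists of $M$ blocks of length $d$, at most $K$ of them nonzero. Block OMP [1] estimates $\mathbf x$ by selecting one block per step, and the Block RIP [2] is a standard tool for its analysis. Building on [3], Wang, Li, Zhang and Wang [4] proved recovery in $K$ steps when the Block RIP of order $K+1$ holds with $\delta<1/(2\sqrt K+1)$. The best possible condition of this kind is $\delta<1/\sqrt{K+1}$. It is due to Mo [5] for $d=1$, and to Wen et al. [6] and Chen and Ge [7] for all $d$.

Larger constants therefore require more steps or an exceptional set of signals. The first option is studied for $d=1$ in [8, 9], and for random signals in [10]. The work closest to ours takes the second option for multichannel signals, that is, for $\mathbf D=\boldsymbol\Phi\otimes\mathbf I_d$. Gribonval, Rauhut, Schnass and Vandergheynst [11], and then Eldar and Rauhut [12], showed that the failure probability of simultaneous OMP decays exponentially in the number of channels. For general block dictionaries, an average-case analysis of convex relaxation is given in [13].

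In this paper we keep the $K$ steps and the order $K+1$ of [4], allow every matrix with the Block RIP, and use the spherical signal model of [12]. The resulting thresholds on $\delta$ are as follows, with limits taken as $K\to\infty$.

| Signals and selection rule | Regime | Threshold |
|---|---|---|
| All signals, greedy [5–7] | all $K,d,M$ | $1/\sqrt{K+1}$ |
| Generic, greedy | all $K,d,M$ | of order $\min\{1,\sqrt{d/K}\}$ |
| Generic, greedy | $d=o(K)$, all $M$ | $(1+o(1))\chi_d\sqrt{2\pi/K}$ |
| Generic, greedy | $K+\ln M=o(d)$ | $1/2+o(1)$ |
| Generic, randomized | $d\ge3$ | at least $c/\ln^3N$ |
| Generic, randomized | $\ln^4N=o(d)$ | $1/2+o(1)$ |

The last five rows are proved here. They are guarantees with high probability, as any improvement of the first row must be. Section II reviews the setting, Section III contains the analysis, and Section IV concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the semidefinite order, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We put $\chi_d=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$, so that $\sqrt{2d/\pi}\le\chi_d\le\sqrt d$ and $\chi_d/\sqrt d\to1$.

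## II. Review of block sparse recovery

### A. Block sparsity and generic signals

Let $N=Md$ and $M>K$. We write $\mathbf x[j]$ for the $j$th block of $\mathbf x$ and $\mathbf D[j]$ for the corresponding columns of $\mathbf D$. For a set $U$ of block indices, $\mathbf D_U$ is the submatrix formed by these blocks, and $\mathbf x_U$ is $\mathbf x$ with all other blocks set to zero.

Fix any set $S$ of $K$ block indices, and identify vectors supported on $S$ with $\mathbb R^{Kd}$. Let $\mathbf u[i]$, $i\in S$, be independent and uniform on the unit sphere of $\mathbb R^d$. A *generic signal* with block norms $a_i\ge0$ is the vector $\mathbf x=\mathbf a\circ\mathbf u$ given by
$$\mathbf x[i]=a_i\mathbf u[i]\quad(i\in S),\qquad \mathbf x[j]=\mathbf 0\quad(j\notin S).$$
By conditioning on the norms, this also covers independent isotropic Gaussian blocks with arbitrary variances.

### B. Block RIP

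Throughout, $\mathbf D$ satisfies the Block RIP of order $K+1$ with constant $\delta\in(0,1)$:
$$(1-\delta)\|\mathbf z\|^2\le\|\mathbf D\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2\tag{1}$$
whenever $\mathbf z$ has at most $K+1$ nonzero blocks. The constant need not be the smallest possible.

### C. Block OMP algorithm

Start with $\Lambda^0=\varnothing$, $\mathbf x^0=\mathbf 0$ and $\mathbf r^0=\mathbf y$. While $l<K$ and $\mathbf r^l\ne\mathbf 0$:

1. Compute $\mathbf h^l=\mathbf D^T\mathbf r^l$.
2. Select an index $j$ and put $\Lambda^{l+1}=\Lambda^l\cup\{j\}$.
3. Let $\mathbf x^{l+1}$ minimize $\|\mathbf y-\mathbf D\mathbf z\|$ over $\mathbf z$ supported on $\Lambda^{l+1}$, and put $\mathbf r^{l+1}=\mathbf y-\mathbf D\mathbf x^{l+1}$.

Block OMP uses the *greedy rule*: $j$ maximizes $\|\mathbf h^l[j]\|$, with ties broken arbitrarily. In Section III-C we use the *randomized rule with exponent $p$*, which selects $j$ with probability
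$$\|\mathbf h^l[j]\|^p\Big/\sum_k\|\mathbf h^l[k]\|^p.\tag{2}$$
The greedy rule is the limit $p\to\infty$. A related randomization was proposed for denoising by Elad and Yavneh [14].

Under either rule no index is selected twice. Since $\mathbf D_S$ is injective, $\mathbf x$ is recovered in at most $K$ steps if only indices of $S$ are selected.

## III. Analysis of Block OMP for generic signals

We begin with the state of the algorithm after it has selected a set $\Lambda\subsetneq S$. Put $R=S\setminus\Lambda$ and $b=\max_{i\in R}a_i$. As in [3, 4], let $\mathbf A_\Lambda=\mathbf P_\Lambda^\perp\mathbf D$, where $\mathbf P_\Lambda^\perp$ projects onto the orthogonal complement of the range of $\mathbf D_\Lambda$. The correlation vector is
$$\mathbf h=\mathbf A_\Lambda^T\mathbf A_\Lambda\mathbf x_R.$$

Let $\mathbf B_j\in\mathbb R^{d\times Kd}$ be the $j$th block row of $\mathbf D^T\mathbf D-\mathbf I$, restricted to the columns in $S$. By (1), $\sigma_j:=\|\mathbf B_j\|\le\delta$. For $\mathbf z\in\mathbb R^{Kd}$, let $\mathbf W_\Lambda\mathbf z$ be the vector $\mathbf D_\Lambda^\dagger\mathbf D\mathbf z_R$ placed on the blocks of $\Lambda$, with $\mathbf W_\varnothing=\mathbf 0$.

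**Lemma 1:** Let $j\notin\Lambda$.

(i) The principal submatrix of $\mathbf A_\Lambda^T\mathbf A_\Lambda-\mathbf I$ on the blocks $R\cup\{j\}$ has norm at most $\delta$.

(ii) $\mathbf h[j]-\mathbf x[j]=\mathbf B_j\mathbf x_R-\mathbf B_j\mathbf W_\Lambda\mathbf x_R$, and $\|\mathbf W_\Lambda\|\le\delta/(1-\delta)$.

*Proof:* For $\mathbf z$ supported on $R\cup\{j\}$, the number $\|\mathbf A_\Lambda\mathbf z\|^2$ is the minimum of $\|\mathbf D(\mathbf z+\mathbf w)\|^2$ over $\mathbf w$ supported on $\Lambda$. By (1) it lies between $(1-\delta)\|\mathbf z\|^2$ and $(1+\delta)\|\mathbf z\|^2$. This proves (i), which is also [6, Lemma 3].

The residual is $\mathbf D(\mathbf x_R-\mathbf W_\Lambda\mathbf x_R)$, which gives the identity in (ii). The bound follows from $\|(\mathbf D_\Lambda^T\mathbf D_\Lambda)^{-1}\|\le1/(1-\delta)$ and $\|\mathbf D_\Lambda^T\mathbf D_R\|\le\delta$. ∎

### A. Recovery with the greedy rule

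Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^{Kd}$. Gaussian concentration [15] states that
$$\mathbb Ee^{t(F(\mathbf g)-\mathbb EF(\mathbf g))}\le e^{t^2\sigma^2/2}$$
for every $\sigma$-Lipschitz function $F$. In particular, if $\mathbf X_1,\dots,\mathbf X_n$ have $d$ rows and norm at most $\sigma$, then
$$\mathbb E\max_k\|\mathbf X_k\mathbf g\|\le\sigma\big(\sqrt d+\sqrt{2\ln n}\big).\tag{3}$$

**Lemma 2:** If $F$ is convex, positively homogeneous and $\sigma$-Lipschitz, then for $s>0$,
$$\Pr\{\chi_dF(\mathbf u)>\mathbb EF(\mathbf g)+s\}\le e^{-s^2/(2\sigma^2)}.$$

*Proof:* Take $\mathbf u[i]=\mathbf g[i]/\|\mathbf g[i]\|$. Then $\mathbb E(\mathbf g\mid\mathbf u)=\chi_d\mathbf u$. Jensen's inequality gives $\mathbb Ee^{t\chi_dF(\mathbf u)}\le\mathbb Ee^{tF(\mathbf g)}$ for $t>0$. Apply Gaussian concentration and Markov's inequality with $t=s/\sigma^2$. ∎

A direct union bound over the blocks would make the recovery condition depend on $M$. The next lemma avoids this, because the Block RIP limits the number of blocks that are strongly correlated with $S$.

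**Lemma 3:** Let $J=\{j\notin S:\sigma_j\ge4\delta/\sqrt K\}$. Then
$$\sum_{j\in J}\exp(-16d\delta^2/\sigma_j^2)\le2K.$$

*Proof:* Split any $\mathbf z\in\mathbb R^{Kd}$ into two disjointly supported parts $\mathbf z',\mathbf z''$ with at most $\lceil K/2\rceil$ blocks each. For any set $\Omega$ of $\lfloor K/2\rfloor+1$ indices outside $S$, (1) gives
$$\|\mathbf D_\Omega^T\mathbf D\mathbf z\|\le\delta(\|\mathbf z'\|+\|\mathbf z''\|)\le\sqrt2\,\delta\|\mathbf z\|.$$
Hence at most $K/2$ indices $j\notin S$ satisfy
$$\|\mathbf B_j\mathbf z\|>2\delta\|\mathbf z\|/\sqrt K.\tag{4}$$

Now take $\mathbf z=\mathbf g$ and $j\in J$, and put $q=2\delta/(\sigma_j\sqrt K)\le1/2$. Let $g_0$ be the coordinate of $\mathbf g$ along a top right singular vector of $\mathbf B_j$, and let $\mathbf g'$ be the orthogonal component. If $g_0^2>4Kdq^2$ and $\|\mathbf g'\|^2\le2Kd$, then $|g_0|>q\|\mathbf g\|$, so (4) holds.

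These two events are independent, and the second has probability at least $1/2$. Using $(t+w)^2\le2t^2+2w^2$ in the Gaussian integral gives $\Pr\{|g_0|>t\}\ge e^{-t^2}/\sqrt2$. Thus (4) has probability at least $\exp(-16d\delta^2/\sigma_j^2)/(2\sqrt2)$. The sum of these probabilities over $J$ is at most $K/2$. ∎

Put $k=\lceil\delta K\rceil$ and define three seminorms on $\mathbb R^{Kd}$, where $U$ always ranges over subsets of $S$:
$$F_j(\mathbf z)=\max_U\|\mathbf B_j\mathbf z_U\|,\qquad F'_j(\mathbf z)=\max_{|U|\le k}\|\mathbf B_j\mathbf z_U\|,\qquad F''_j(\mathbf z)=\max_{\Lambda\subsetneq S,\ U\cap\Lambda=\varnothing}\|\mathbf B_j\mathbf W_\Lambda\mathbf z_U\|.$$
For $\eta\in(0,1)$ put
$$\Psi=\sqrt{K\delta\ln(1/\delta)+d+\ln(K/\eta)},\qquad P=\frac{\delta}{\chi_d}\Big(\sqrt{\frac K{2\pi}}+10\Psi\Big),\qquad Q=\frac{20\,\delta\Psi}{\chi_d}.$$

**Lemma 4:** Let $\delta\le1/2$. With probability at least $1-\eta$, all $j\in\{1,\dots,M\}$ satisfy
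$$F_j(\mathbf u)\le P,\qquad F'_j(\mathbf u)\le Q/2,\qquad F''_j(\mathbf u)\le Q/2.$$

*Proof:* Let $\mathbf B_{ji}$, $i\in S$, be the $d\times d$ blocks of $\mathbf B_j$. Then
$$F_j(\mathbf g)=\sup_{\|\mathbf v\|\le1}\sum_{i\in S}\langle\mathbf v,\mathbf B_{ji}\mathbf g[i]\rangle_+.$$
For fixed $\mathbf v$, the sum has mean $\sum_i\|\mathbf B_{ji}^T\mathbf v\|/\sqrt{2\pi}\le\delta\sqrt{K/(2\pi)}$.

By symmetrization, the expected supremum of the centered sum is at most $2\mathbb E\sup_{\mathbf v}\sum_i\epsilon_i\langle\mathbf v,\mathbf B_{ji}\mathbf g[i]\rangle_+$, where the $\epsilon_i$ are independent signs. By the contraction principle [15], removing the $1$-Lipschitz function $t\mapsto t_+$ can only increase this expectation. It is therefore at most $2\mathbb E\|\mathbf B_j\mathbf g\|\le2\delta\sqrt d$. Together with (3) and $\|\mathbf W_\Lambda\|\le2\delta\le1$, this gives
$$\begin{aligned}
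\mathbb EF_j(\mathbf g)&\le\delta\big(\sqrt{K/(2\pi)}+2\Psi\big),\\
\mathbb EF'_j(\mathbf g)&\le\delta\big(\sqrt d+\sqrt{2k\ln(eK/k)}\big)\le(1+\sqrt5)\,\delta\Psi,\\
\mathbb EF''_j(\mathbf g)&\le\delta\big(\sqrt d+2\delta\sqrt{2K\ln3}\big)\le(1+\sqrt7)\,\delta\Psi.
\end{aligned}$$
Here we used $k\ln(eK/k)\le\delta K\ln(e/\delta)+\ln(eK)$ and $\ln(1/\delta)\ge\ln2$.

All three seminorms are $\sigma_j$-Lipschitz. Apply Lemma 2 with
$$s=\delta\sqrt{32d+2\ln(9K/\eta)}\le\sqrt{37}\,\delta\Psi.$$
For $j\in S$, each asserted bound fails with probability at most $\eta/(9K)$. For $j\in J$, since $\sigma_j\le\delta$, each fails with probability at most $\exp(-16d\delta^2/\sigma_j^2)\,\eta/(9K)$. By Lemma 3 the total is at most $\eta$.

For every other $j$, the three seminorms are at most $\sigma_j\|\mathbf u\|<4\delta\le Q/2\le P$. ∎

We can now prove the first main result.

**Theorem 1:** Suppose that $\mathbf D$ satisfies the Block RIP of order $K+1$ with
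$$\delta\left(\sqrt{\frac K{2\pi}}+50\sqrt{K\delta\ln\frac1\delta+d+\ln\frac K\eta}\right)<\chi_d.\tag{5}$$
Then, with probability at least $1-\eta$, Block OMP recovers $\mathbf a\circ\mathbf u$ in at most $K$ steps, simultaneously for all $\mathbf a\ge0$.

*Proof:* Condition (5) says that $P+2Q<1$, and it forces $\delta<1/2$. Assume the bounds of Lemma 4. Consider any $\mathbf a$ and any $\Lambda\subsetneq S$ with $\mathbf x_R\ne\mathbf 0$, and put $\mu=\max_{i\in R}\|\mathbf h[i]\|$.

Lemma 1(i) gives $\|\mathbf h_R-\mathbf x_R\|\le\delta\|\mathbf x_R\|$, so $\mu>0$. For $i\in R$ write $a_i=a'_i+a''_i$, where $a'_i=\min\{a_i,\mu\}$. Since $a''_i\le\|\mathbf h[i]-\mathbf x[i]\|$,
$$\sum_{i\in R}a''_i\le\sqrt K\,\delta\|\mathbf x_R\|\le\delta Kb\le kb.$$

The vectors $\mathbf a'/\mu$, $\mathbf a''/b$ and $(a_i/b)_{i\in R}$ lie in $[0,1]^R$, so they are convex combinations of indicator vectors of subsets of $R$. For $\mathbf a''/b$, whose entries sum to at most the integer $k$, subsets of size at most $k$ suffice. Lemma 1(ii) and convexity now give, for every $j\notin\Lambda$,
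$$\|\mathbf h[j]-\mathbf x[j]\|\le\mu F_j(\mathbf u)+bF'_j(\mathbf u)+bF''_j(\mathbf u)\le\mu P+bQ.\tag{6}$$

Taking $j\in R$ with $a_j=b$ yields $b\le\mu+\mu P+bQ$, that is, $b\le\mu(1+P)/(1-Q)$. For $j\notin S$, (6) then gives
$$\|\mathbf h[j]\|\le\mu\,\frac{P+Q}{1-Q}<\mu.$$
So the next index lies in $R$, and the theorem follows by induction. ∎

For long blocks a simpler argument gives a better constant. It adapts the union bound over subsets of the support used in [11, 12].

**Theorem 2:** Let $s=\sqrt{2\ln(3^KM/\eta)}$. The conclusion of Theorem 1 also holds if
$$\delta\Big(1+\frac{\sqrt d+2s}{\chi_d}\Big)<1.\tag{7}$$

*Proof:* Let $\Lambda\subsetneq S$, $U\subseteq R$, $j\notin S$ and $i\in R\setminus U$. By Lemmas 1(i) and 2, each of the inequalities
$$\|(\mathbf A_\Lambda^T\mathbf A_\Lambda\mathbf u_U)[j]\|\le\frac{\delta(\sqrt d+s)}{\chi_d},\qquad \langle\mathbf u[i],(\mathbf A_\Lambda^T\mathbf A_\Lambda\mathbf u_U)[i]\rangle\ge-\frac{\delta s}{\chi_d}$$
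fails with probability at most $e^{-s^2/2}$. For the second one, condition on $\mathbf u[i]$ first. There are at most $3^KM$ inequalities, so all hold with probability at least $1-\eta$.

On this event, convexity gives $\|\mathbf h[j]\|\le b\delta(\sqrt d+s)/\chi_d$ for $j\notin S$. For $i\in R$ with $a_i=b$, it gives
$$\|\mathbf h[i]\|\ge\langle\mathbf u[i],\mathbf h[i]\rangle\ge b(1-\delta)-b\delta s/\chi_d.$$
By (7), the next index lies in $R$ whenever $b>0$. ∎

### B. Sharpness

**Theorem 3:** Let all $a_i=1$, and let $M>K$ be arbitrary.

(a) If $0<\varepsilon\le1$ and $(1+\varepsilon)\chi_d\sqrt{2\pi/K}\le\delta<1$, there is a matrix satisfying (1) for which Block OMP fails with probability at least $1-500/(\varepsilon^2K)$.

(b) Fix $\delta\in(1/2,1)$ and $j_0\notin S$. There are matrices satisfying (1) for which, in probability as $K,d\to\infty$,
$$\frac{\|\mathbf h^0[j_0]\|}{\max_{i\in S}\|\mathbf h^0[i]\|}\longrightarrow\frac\delta{1-\delta}>1.$$

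*Proof:* In both parts we specify $\mathbf G$ with $\|\mathbf G-\mathbf I\|\le\delta$ and take $\mathbf D=\mathbf G^{1/2}$.

(a) Fix $j_0\notin S$. Let $\mathbf s$ have a one in the first entry of each block of $S$, let $\mathbf e$ have a one in the first entry of block $j_0$, and let all other entries be zero. Put
$$\mathbf G=\mathbf I-\tau\mathbf s\mathbf s^T+\theta(\mathbf s\mathbf e^T+\mathbf e\mathbf s^T),\qquad\theta=(1+\varepsilon/2)\chi_d\sqrt{2\pi}/K.$$
Choose $\tau>0$ so small that $\tau K+\theta\sqrt K\le\delta$ and $\tau K/(1-\tau K)\le\varepsilon/4$.

Let $\xi_i$ be the first entry of $\mathbf u[i]$, which is almost surely nonzero, and put $\xi(R)=\sum_{i\in R}\xi_i$. At a state $\Lambda\subsetneq S$, let $\omega=\langle\mathbf s,\mathbf x-\mathbf x^l\rangle$. The equations $\mathbf h[i]=\mathbf 0$, $i\in\Lambda$, give $\omega=\xi(R)/(1-\tau|\Lambda|)$. Consequently, for $i\in R$,
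$$\|\mathbf h[i]\|^2=1-2\tau\omega\xi_i+\tau^2\omega^2\le(1+\varepsilon/4)^2,\qquad\|\mathbf h[j_0]\|=\theta|\omega|\ge\theta|\xi(R)|.\tag{8}$$

Let $R_\pm=\{i\in S:\pm\xi_i>0\}$. Since $\mathbb E(\xi_i)_+=1/(\chi_d\sqrt{2\pi})$, each variable $\theta|\xi(R_\pm)|$ has mean $1+\varepsilon/2$. Its variance is at most $\theta^2K/d\le15/K$. By Chebyshev's inequality, both exceed $1+\varepsilon/4$ with the stated probability.

On this event, suppose that all $K$ selections lie in $S$. By (8), as long as $R$ contains an index whose $\xi_i$ has sign opposite to $\xi(R)$, such an index is selected. Then $\xi(R)$ keeps its sign and grows in modulus. If $\xi(S)=0$, the first selected index also has sign opposite to the resulting $\xi(R)$. Hence the algorithm reaches $R=R_+$ or $R=R_-$. There (8) shows that $j_0$ beats every index of $R$, a contradiction. So a block of $S$ is missed.

(b) Let $\boldsymbol\Theta=K^{-1/2}[\mathbf I_d,\dots,\mathbf I_d]^T\in\mathbb R^{Kd\times d}$. On $S\cup\{j_0\}$ put
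$$\mathbf G=\begin{bmatrix}(1-\delta)\mathbf I+\delta\boldsymbol\Theta\boldsymbol\Theta^T&\delta\boldsymbol\Theta\\ \delta\boldsymbol\Theta^T&\mathbf I_d\end{bmatrix},$$
which has eigenvalues $1\pm\delta$, and extend it by the identity. With $\mathbf w=\boldsymbol\Theta^T\mathbf u$,
$$\mathbf h^0[j_0]=\delta\mathbf w,\qquad\mathbf h^0[i]=(1-\delta)\mathbf u[i]+\delta\mathbf w/\sqrt K\quad(i\in S).$$
The claim follows because $\|\mathbf w\|^2$ has mean $1$ and variance at most $2/d$. ∎

Let $\delta^*(K,d,M)$ be the supremum of those $\delta$ for which Block OMP succeeds with probability at least $1/2$ for every matrix satisfying (1), every $S$ and every $\mathbf a$.

**Corollary 1:**

(i) If $K\to\infty$ and $d=o(K)$, then $\delta^*=(1+o(1))\chi_d\sqrt{2\pi/K}$, uniformly in $M$.

(ii) If $K\to\infty$ and $K+\ln M=o(d)$, then $\delta^*\to1/2$.

(iii) For all $K,d,M$, we have $c\min\{1,\sqrt{d/K}\}\le\delta^*\le C\min\{1,\sqrt{d/K}\}$.

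*Proof:* The upper bounds follow from Theorem 3, together with $\delta^*\le1$ when $K$ or $K/d$ is bounded.

For (i), take $\delta=(1-\varepsilon)\chi_d\sqrt{2\pi/K}$ and $\eta=1/K$. Then $\delta\to0$ and $\Psi=o(\sqrt K)$, so (5) eventually holds. For (ii), use (7) with $\eta=1/K$, where $s=o(\sqrt d)$. For (iii), use (5) with $\eta=1/2$, where $\Psi^2\le2(K+d)$. ∎

In (i), the gain over the worst-case threshold $1/\sqrt{K+1}$ is the factor $\chi_d\sqrt{2\pi}$. It equals $2,\pi,4$ for $d=1,2,3$ and grows like $\sqrt{2\pi d}$. The constant $50$ in (5) has not been optimized, so Theorem 1 exhibits this gain only for large $K$.

### C. Recovery with the randomized rule

In Theorem 3(a), an arbitrarily small perturbation makes the order of selection reveal the signs of the $\xi_i$. We now show that under rule (2) the directions remain well spread even after conditioning on all earlier selections. The principle that noisy selection limits such dependence is familiar from adaptive data analysis [16].

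Let $\mathcal B\subset\mathbb R^{Kd}$ be the product of the $K$ closed unit balls. The next lemma uses Helffer's criterion, as presented in [17]. Related inequalities for linear and quadratic potentials appear in [18] and [19].

**Lemma 5:** Let $d\ge3$, and let $V$ be smooth near $\mathcal B$ with $\|\nabla^2V\|\le\beta\le(d-2)/10$ on $\mathcal B$. Let $\nu$ be the probability measure with density proportional to $e^{-V}$ on the product of the unit spheres. Then every Lipschitz function $F$ satisfies
$$\operatorname{Var}_\nu F\le\rho^{-1}\,\mathbb E_\nu\|\nabla F\|^2,\qquad\rho=d-2-5\beta.$$

*Proof:* Let $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$ act on the product of spheres, whose Ricci curvature is $d-2$. With intrinsic derivatives, the integrated Bochner formula [20] reads
$$\mathbb E_\nu(\mathcal Lf)^2=\mathbb E_\nu\big[\|\operatorname{Hess}f\|_{\rm HS}^2+(d-2)\|\nabla f\|^2+\operatorname{Hess}V(\nabla f,\nabla f)\big].\tag{9}$$
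It suffices to bound (9) below by $\rho\,\mathbb E_\nu\|\nabla f\|^2$, and then to take for $f$ an eigenfunction of $\mathcal L$.

First let $K=1$. Write $V=-\langle\mathbf c,\mathbf u\rangle+V_0$, where $-\mathbf c$ is the Euclidean gradient of $V$ at the origin. The Euclidean gradient and Hessian of $V_0$ have norm at most $\beta$ on the ball. Hence $\operatorname{Hess}V\succeq(\langle\mathbf c,\mathbf u\rangle-2\beta)\mathbf I$ on the sphere.

Put $q=\|\nabla f\|$. For any smooth $\varphi>0$,
$$\mathbb E_\nu\|\operatorname{Hess}f\|_{\rm HS}^2\ge\mathbb E_\nu\|\nabla q\|^2\ge\mathbb E_\nu\langle\nabla(q^2/\varphi),\nabla\varphi\rangle=-\mathbb E_\nu[q^2\mathcal L\varphi/\varphi].$$
Take $\varphi=e^{-s\langle\mathbf c,\mathbf u\rangle}$ with $s=1/(d-1)$, and let $\mathbf c'$ be the tangential part of $\mathbf c$. Since $\Delta\langle\mathbf c,\mathbf u\rangle=-(d-1)\langle\mathbf c,\mathbf u\rangle$,
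$$-\frac{\mathcal L\varphi}{\varphi}=-\langle\mathbf c,\mathbf u\rangle+s(1-s)\|\mathbf c'\|^2-s\langle\nabla V_0,\mathbf c'\rangle\ge-\langle\mathbf c,\mathbf u\rangle-\frac{\beta^2}{4(d-2)}.$$
The terms $\langle\mathbf c,\mathbf u\rangle$ cancel, so (9) is at least $(d-2-3\beta)\mathbb E_\nu q^2$.

For general $K$, discard the off-diagonal blocks of $\operatorname{Hess}f$ in (9). The off-diagonal blocks of $\operatorname{Hess}V$ are restrictions of Euclidean ones, and together they form a matrix of norm at most $2\beta$. The remaining terms are the one-sphere expressions (9) for each block, conditionally on the others. Summing their bounds gives the constant $d-2-3\beta-2\beta$. ∎

We use two consequences. If $V$ is even, then $\mathbb E_\nu\mathbf u=\mathbf 0$, so
$$\mathbb E_\nu\mathbf u\mathbf u^T\preceq\rho^{-1}\mathbf I.\tag{10}$$
Also, a Poincaré inequality implies exponential concentration [20, Section 4.4]: for $\sigma$-Lipschitz $F$,
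$$\nu\{|F-\mathbb E_\nu F|>t\sigma/\sqrt\rho\}\le6e^{-t}.\tag{11}$$

From now on, fix positive block norms $\mathbf a$ and put $\lambda=\ln(N/\eta)$. For $\Lambda\subsetneq S$ and $j\notin\Lambda$, define $d\times Kd$ matrices by
$$\mathbf Z_{\Lambda,j}\mathbf u=\mathbf h[j]/b,\qquad\mathbf E_{\Lambda,j}\mathbf u=(\mathbf h[j]-\mathbf x[j])/b.$$
By Lemma 1(i), $\|\mathbf Z_{\Lambda,j}\|\le1+\delta$ and $\|\mathbf E_{\Lambda,j}\|\le\delta$. The two matrices coincide for $j\notin S$.

**Lemma 6:** Let $\delta\le1/2$, let $i_1,\dots,i_K$ be any ordering of $S$, and put $\Lambda_l=\{i_1,\dots,i_{l-1}\}$. Then
$$\sum_l\mathbf Z_{\Lambda_l,i_l}^T\mathbf Z_{\Lambda_l,i_l}\preceq C\mathbf I,\qquad\sum_l\mathbf E_{\Lambda_l,i_l}^T\mathbf E_{\Lambda_l,i_l}\preceq C\delta^2\ln^2(2K)\,\mathbf I.$$

*Proof:* Arrange the blocks in the given order. Let $\mathbf G=\mathbf D_S^T\mathbf D_S$, and let $\mathbf Q$ have the blocks $\mathbf P_{\Lambda_l}^\perp\mathbf D[i_l]$. These blocks have mutually orthogonal ranges, so $\|\mathbf Q\|\le\sqrt{1+\delta}$. The matrix $\mathbf T=\mathbf Q^T\mathbf D_S$ is block upper triangular, and $\|\mathbf T\|\le1+\delta$.

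By Gram–Schmidt, $\mathbf T=\mathbf L\mathbf G$, where $\mathbf L$ is block lower triangular with identity diagonal blocks. Thus $\|\mathbf L\|\le3$, and $\mathbf T-\mathbf I$ is the block upper triangular part of $\mathbf L(\mathbf G-\mathbf I)$. Repeated halving writes the upper triangular part of a matrix as a sum of $1+\lceil\log_2K\rceil$ direct sums of its submatrices. Hence $\|\mathbf T-\mathbf I\|\le C\delta\ln(2K)$; compare [21].

Let $\mathbf X$ be $\mathbf T$ or $\mathbf T-\mathbf I$. The quadratic forms in the lemma are
$$\sum_l b_l^{-2}\,\|(\mathbf X(\mathbf a\circ\mathbf v))[i_l]\|^2,\qquad b_l=\max_{m\ge l}a_{i_m}.$$
The rows with $2^{n-1}<b_l\le2^n$ involve only blocks with $a_i\le2^n$. Together they contribute at most $4^{1-n}\|\mathbf X\|^2\sum_{a_i\le2^n}a_i^2\|\mathbf v[i]\|^2$. Summing over $n\in\mathbb Z$ gives at most $\frac{16}3\|\mathbf X\|^2\|\mathbf v\|^2$. ∎

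We compare the algorithm with an *auxiliary process* that never leaves $S$. A history $H$ is a list of distinct indices of $S$. In subscripts of $\mathbf Z$, $\mathbf E$ and $\mathbf Y$, it stands for the set of its entries.

For each $H$ we are given a set $I_H\subseteq S\setminus H$, constants $c_{H,i}>0$, and even functions $f_{H,i}$ that are smooth near $\mathcal B$. The process draws $\mathbf u$ once and starts from the empty history. At $H$ it appends $i\in I_H$ with probability
$$\pi_{H,i}(\mathbf u)\propto c_{H,i}\,e^{f_{H,i}(\mathbf u)},$$
and it stops if $I_H$ is empty. Let $\nu_H$ be the law of $\mathbf u$ given that $H$ is visited.

**Lemma 7:** Suppose that on $\mathcal B$, for all $\mathbf v$,
$$|f_{H,i}|\le2,\qquad(\partial_{\mathbf v}f_{H,i})^2+|\partial_{\mathbf v}^2f_{H,i}|\le\mathbf v^T\mathbf Y_{H,i}\mathbf v.$$
Suppose also that the matrices $\mathbf Y_{H,i}$ are positive semidefinite, and that $\sum_l\mathbf Y_{\Lambda_l,i_l}\preceq\kappa\mathbf I$ for every ordering of $S$. Then $\nu_H$ has density proportional to $e^{-V_H}$ with $V_H$ even. With probability at least $1-\eta/4$, every visited history satisfies
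$$\sup_{\mathcal B}\|\nabla^2V_H\|\le C\kappa\lambda.\tag{12}$$

*Proof:* Let $H_l$ be the history before the $l$th selection $i_l$. By Bayes' formula we may take $V_H=-\sum_{l\le|H|}\ln\pi_{H_l,i_l}$. Suppressing $H_l$,
$$-\partial_{\mathbf v}^2\ln\pi_{i_l}=\sum_i\pi_i\,\partial_{\mathbf v}^2f_i+\operatorname{Var}_{i\sim\pi}(\partial_{\mathbf v}f_i)-\partial_{\mathbf v}^2f_{i_l}.$$

Put $\mathbf Y_l=\mathbf Y_{H_l,i_l}$, or $\mathbf Y_l=\mathbf 0$ after the process has stopped, and $\bar{\mathbf Y}_l=\mathbb E(\mathbf Y_l\mid H_l)$. This conditions on the history only, not on $\mathbf u$. Since $|f_i|\le2$, we have $\pi_i(\mathbf u)\le e^8\pi_i(\mathbf u')$ for all $\mathbf u,\mathbf u'\in\mathcal B$. Averaging $\mathbf u'$ over $\nu_{H_l}$ shows that, everywhere on $\mathcal B$,
$$\pm\nabla^2V_H\preceq\sum_{l\le|H|}(\mathbf Y_l+e^8\bar{\mathbf Y}_l).\tag{13}$$

Since $\mathbf 0\preceq\mathbf Y_l\preceq\kappa\mathbf I$ and $e^{-y}\le1-y/2$ on $[0,1]$, operator monotonicity of the logarithm gives
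$$\ln\mathbb E(e^{-\mathbf Y_l/\kappa}\mid H_l)\preceq-\bar{\mathbf Y}_l/(2\kappa).$$
For a fixed symmetric $\mathbf A$ and a random symmetric $\mathbf X$, one has $\mathbb E\operatorname{tr}e^{\mathbf A+\mathbf X}\le\operatorname{tr}e^{\mathbf A+\ln\mathbb Ee^{\mathbf X}}$ [22, Corollary 1.5]. Applying this conditionally at each step yields
$$\mathbb E\operatorname{tr}\exp\Big(\kappa^{-1}\sum_{l\le K}\big(\tfrac12\bar{\mathbf Y}_l-\mathbf Y_l\big)\Big)\le Kd.$$
By Markov's inequality and $\sum_l\mathbf Y_l\preceq\kappa\mathbf I$, with probability at least $1-\eta/4$,
$$\sum_{l\le K}\bar{\mathbf Y}_l\preceq2\kappa\big(1+\ln(4Kd/\eta)\big)\mathbf I.$$
Now (13) gives (12). ∎

These lemmas lead to the second main result.

**Theorem 4:** There is an absolute constant $C_0$ with the following property. Let $\mathbf D$ satisfy the Block RIP of order $K+1$ with constant $\delta$, let $\eta\in(0,1)$, and put $\lambda=\ln(N/\eta)$. Assume one of the following:

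(a) $d\ge3$, $\ p\ge C_0\lambda$ and $\delta\le1/(C_0p\lambda^2)$.

(b) For some $\varepsilon\in(0,1/2)$, $\ \delta\le1/2-\varepsilon$, $\ p\ge C_0\lambda/\varepsilon$ and $d\ge C_0(p\lambda/\varepsilon)^2$.

Then, for every $S$ and all fixed positive block norms, Block OMP with rule (2) recovers $\mathbf a\circ\mathbf u$ in $K$ steps with probability at least $1-\eta$.

*Proof:* The constants $C$ below do not depend on $C_0$, which is taken sufficiently large. For $|H|<K$, call the pair $(H,\mathbf u)$ *good* if $I_H\ne\varnothing$ and
$$c_{H,i}e^{f_{H,i}(\mathbf u)}=\|\mathbf Z_{H,i}\mathbf u\|^p\quad(i\in I_H),\qquad\sum_{j\notin H\cup I_H}\|\mathbf Z_{H,j}\mathbf u\|^p\le\frac\eta{4K}\sum_{i\in I_H}\|\mathbf Z_{H,i}\mathbf u\|^p.$$
At a good pair, the auxiliary rule is rule (2) conditioned on $I_H$, and the two differ by at most $\eta/(4K)$ in total variation. Couple the processes step by step with the same $\mathbf u$. The failure probability of the algorithm is then at most $\eta/4$ plus the probability that the auxiliary process meets a pair that is not good.

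In each case we construct an auxiliary process that satisfies the hypotheses of Lemma 7 and has the following property:

$(*)$ If $H$ satisfies (12), then $(H,\mathbf u)$ is good with $\nu_H$-probability at least $1-\eta/(4K)$.

Condition (12) depends only on $H$, and at most $K$ histories with $|H|<K$ are visited. So $(*)$ and Lemma 7 bound the total failure probability by $3\eta/4$. To prove $(*)$ we apply (11) to at most $M$ functions, with $t=\ln(24KM/\eta)\le C\lambda$.

*Case (a).* Put $\tau=\sqrt{C_0}\,\delta\lambda$, so that $p\tau\lambda\le C_0^{-1/2}$. Let $\alpha_i=a_i/b$, $I_H=\{i\in S\setminus H:\alpha_i\ge1/2\}$ and $c_{H,i}=\alpha_i^p$. Fix a smooth function $\zeta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. With $\mathbf w=\mathbf E_{H,i}\mathbf u/\tau$, define
$$f_{H,i}(\mathbf u)=\frac p2\,\zeta(\|\mathbf w\|^2)\,\ln\Big(1+\frac{2\tau\alpha_i\langle\mathbf u[i],\mathbf w\rangle+\tau^2\|\mathbf w\|^2}{\alpha_i^2}\Big),$$
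with the value $0$ for $\|\mathbf w\|\ge2$.

Since $\tau\le1/20$, this is $p\tau$ times a function of $(\mathbf u[i],\mathbf w)$ whose derivatives of order $0$, $1$ and $2$ are bounded by an absolute constant for $\|\mathbf u[i]\|\le1$. So Lemma 7 applies with
$$\mathbf v^T\mathbf Y_{H,i}\mathbf v=Cp\tau\big(\|\mathbf v[i]\|^2+\tau^{-2}\|\mathbf E_{H,i}\mathbf v\|^2\big).$$
By Lemma 6 and $\delta\ln(2K)\le\tau$, we may take $\kappa=Cp\tau$.

If $H$ satisfies (12), then Lemma 5 applies with $\beta=Cp\tau\lambda\le1/10$, so $\rho\ge d/6$. By (10), $\mathbb E_{\nu_H}\|\mathbf E_{H,j}\mathbf u\|\le\sqrt6\,\delta$. By (11), with $\nu_H$-probability at least $1-\eta/(4K)$,
$$\|\mathbf E_{H,j}\mathbf u\|\le C\delta\lambda\le\tau\qquad\text{for all }j\notin H.$$
On this event $\zeta=1$, so $c_{H,i}e^{f_{H,i}}=\|\alpha_i\mathbf u[i]+\mathbf E_{H,i}\mathbf u\|^p=\|\mathbf Z_{H,i}\mathbf u\|^p$.

Moreover, $\|\mathbf Z_{H,j}\mathbf u\|\le1/2+\tau$ for $j\notin H\cup I_H$, whereas an index with $\alpha_i=1$ has $\|\mathbf Z_{H,i}\mathbf u\|\ge1-\tau$. The ratio is at most $2/3$, and $M(2/3)^p\le\eta/(4K)$. This proves $(*)$.

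*Case (b).* We define the process recursively, which is possible because $\nu_H$ depends only on the earlier transitions. Put
$$m_{H,j}=\mathbb E_{\nu_H}\|\mathbf Z_{H,j}\mathbf u\|,\qquad I_H=\{i\in S\setminus H:m_{H,i}\ge1/2\},\qquad c_{H,i}=m_{H,i}^p.$$
Fix a smooth $\psi$ with $|\psi|\le2$ and $\psi(z)=z$ on $[-1,1]$, constant on each of $(-\infty,-2]$ and $[2,\infty)$. Define
$$f_{H,i}(\mathbf u)=\psi\big(p\ln(\|\mathbf Z_{H,i}\mathbf u\|/m_{H,i})\big),$$
extended by continuity where $\mathbf Z_{H,i}\mathbf u=\mathbf 0$.

Its derivatives vanish unless $\|\mathbf Z_{H,i}\mathbf u\|\ge m_{H,i}e^{-2/p}\ge1/4$. So Lemma 7 applies with $\mathbf Y_{H,i}=Cp^2\mathbf Z_{H,i}^T\mathbf Z_{H,i}$, and Lemma 6 gives $\kappa=Cp^2$.

Let $H$ satisfy (12), and put $\gamma=\varepsilon^2/16$. Lemma 5 applies with $\beta=Cp^2\lambda$, and the assumption on $d$ gives $\rho\ge d/(1+\gamma)$. By (10),
$$\boldsymbol\Xi:=\frac{1+\gamma}d\,\mathbf I-\mathbb E_{\nu_H}\mathbf u\mathbf u^T\qquad\text{satisfies}\qquad\mathbf 0\preceq\boldsymbol\Xi\preceq\frac{1+\gamma}d\,\mathbf I.$$
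For $j\notin S$ it follows that $m_{H,j}\le\delta\sqrt{1+\gamma}\le1/2$.

Next take $i^*\in S\setminus H$ with $a_{i^*}=b$. Write $\mathbf Z=\mathbf Z_{H,i^*}$ and $\boldsymbol\Pi\mathbf u=\mathbf u[i^*]$. Since $\|\mathbf u[i^*]\|=1$, we have $\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Xi\boldsymbol\Pi^T)=\gamma$. Lemma 1(i) gives $\mathbf Z\boldsymbol\Pi^T\succeq(1-\delta)\mathbf I_d$. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
m_{H,i^*}\ge\mathbb E_{\nu_H}\langle\boldsymbol\Pi\mathbf u,\mathbf Z\mathbf u\rangle
&=\frac{1+\gamma}d\operatorname{tr}(\mathbf Z\boldsymbol\Pi^T)-\operatorname{tr}(\mathbf Z\boldsymbol\Xi\boldsymbol\Pi^T)\\
&\ge1-\delta-(1+\delta)\sqrt{\gamma(1+\gamma)}\ \ge\ \frac{1+\varepsilon}2.
\end{aligned}$$
In particular, $i^*\in I_H$.

By (11), with $\nu_H$-probability at least $1-\eta/(4K)$, all $j\notin H$ satisfy
$$\big|\,\|\mathbf Z_{H,j}\mathbf u\|-m_{H,j}\big|\le\frac{C\lambda}{\sqrt d}\le\frac1{4p}\le\frac\varepsilon8.$$
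On this event the argument of $\psi$ lies in $[-1,1]$ for every $i\in I_H$, so $c_{H,i}e^{f_{H,i}}=\|\mathbf Z_{H,i}\mathbf u\|^p$.

Moreover, $\|\mathbf Z_{H,j}\mathbf u\|\le1/2+\varepsilon/8$ for $j\notin H\cup I_H$, whereas $\|\mathbf Z\mathbf u\|\ge1/2+3\varepsilon/8$. The ratio is at most $(1+\varepsilon/3)^{-1}$, and $M(1+\varepsilon/3)^{-p}\le\eta/(4K)$. This proves $(*)$. ∎

With the smallest admissible $p$, case (a) requires $\delta\le c/\lambda^3$, and case (b) requires $d\ge C\lambda^4/\varepsilon^4$. By Corollary 1(iii), the greedy rule needs $d$ of order $K$ to tolerate any constant $\delta$ in the same signal model.

The value $1/2$ in (b) is optimal. For fixed $\delta=1/2+\varepsilon$, take the matrices of Theorem 3(b). As $K,d\to\infty$, rule (2) selects an index of $S$ in the first step with probability at most $K(1+2\varepsilon)^{-p}+o(1)$. This tends to zero for every $p\ge C_0\lambda/\varepsilon$.

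The randomness may also be placed in the matrix. Let $\mathbf O$ be block diagonal with independent, uniformly distributed orthogonal blocks. Then $\mathbf D\mathbf O$ has the same Block RIP constants as $\mathbf D$, and the selections for $(\mathbf D\mathbf O,\mathbf x)$ are those for $(\mathbf D,\mathbf O\mathbf x)$. Theorems 1, 2 and 4 therefore apply to *every fixed* signal with $K$ nonzero blocks measured by $\mathbf D\mathbf O$.

## IV. Conclusion

For signals with random block directions, the Block RIP threshold for $K$-step recovery by Block OMP is of order $\min\{1,\sqrt{d/K}\}$, compared with $1/\sqrt{K+1}$ in the worst case. Its sharp asymptotic value is $\chi_d\sqrt{2\pi/K}$ for $d=o(K)$ and $1/2$ for $K+\ln M=o(d)$. With randomized selection, the factor $\sqrt K$ is replaced by a power of $\ln N$, and the optimal value $1/2$ is reached at polylogarithmic block length. The exact constant for $d$ proportional to $K$, the best powers of the logarithm in Theorem 4, and the randomized rule for $d\le2$ are not settled here.
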